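# Word Length of Multi-Rate State Estimation at Fast Sampling: A Sharp Law Set by the Zeros

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much memory is needed to estimate the state of a linear plant as the sampling period $\tau$ and the sensor error $\eta$ tend to zero. The plant is controllable and observable, and its state and known input are bounded. It has either one input with a bounded matched disturbance, or several inputs and no disturbance. The estimator is any deterministic finite-state machine that meets a fixed worst-case accuracy.

If a clock is available then, apart from finitely many threshold accuracies, the least number of memory states is infinite, bounded, or of exact order $\max\{1,\eta^{1/j}/\tau\}$. The thresholds and the integer $j$ are determined by the zero dynamics. Every accuracy is attainable with memory and sensor resolution independent of $\tau$ if and only if the plant is minimum phase.

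We then count the clock as memory, for single-input single-output minimum phase plants of order at least two, with a nonzero disturbance bound and a sufficiently fine accuracy. The exact order is $1/\tau$ if the plant has a zero. Otherwise it is $\max\{1,\eta/\tau\}$, whatever the plant order, and an event-triggered estimator attains it.

## 1. Introduction

Digital controllers become numerically harder to implement as the sampling period shrinks. Middleton and Goodwin [1] showed that the delta operator
$$\delta x(t)=\frac{x(t+\tau)-x(t)}{\tau}$$
behaves much better under finite word length than the shift operator. Realizations that minimize roundoff effects are studied in [2,3]. This theory compares linear realizations of a given filter. It does not say how many bits the underlying task requires.

One such task is to recover the state from the output. Multi-rate state estimation (MRSE) uses several output samples taken within one input period [4]. Kumari, Bandyopadhyay, Kim and Shim [5] identified numerical accuracy as the obstacle to MRSE at fast sampling. They rewrote MRSE with a delta observability matrix that stays well conditioned, and used it for event-triggered sliding mode control. This repairs the matrix inversion, but the data are still differenced, so the required sensor precision grows with the sampling rate (Remark 1). Running the estimator slowly is not an automatic remedy. A sliding mode input may switch at every sample, and skipped input values act as an unknown disturbance.

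Several other lines of work bear on the question. Hautus [6] characterized the plants whose state can be detected without knowledge of the input. Set-membership estimation [7] and recent minimax sample bounds [8] treat bounded noise without restricting the stored bits. Data-rate theorems [9] restrict the transmitted bits. Finite-state approximations are constructed in [10], and size bounds for abstractions of autonomous systems are given in [11]. The closest lower bound known to us is that of Wang [12], following [13], for deterministic approximate counting. In control terms it concerns an integrator with no sensor. It does not apply directly when measurements continually correct the count.

This paper makes three contributions, for fixed accuracy and under the assumptions of Section 2.

* We give a form of MRSE in which only one register grows with the sampling rate, when a clock is available.
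* We prove a matching lower bound for all deterministic estimators, including nonlinear and time-varying ones. With $b_y$ sensor bits, the least memory between two explicit accuracy thresholds is
$$\max\{0,\ \log_2(1/\tau)-b_y/j\}+O(1)\quad\text{bits}.$$
Such a range of accuracies exists only if the plant has an unstable zero. For a single input, $j$ is the relative degree.
* We find the exact order with the clock included, for disturbed single-input single-output minimum phase plants at fine accuracy. If there are no zeros, one sensor bit replaces one memory bit at every plant order $n\ge2$.

Section 2 sets up the problem. Sections 3 and 4 treat estimators with and without a clock. Section 5 gives examples and Section 6 concludes. The longer proofs are in the appendices.

**Notation:** $\|\cdot\|$ is the maximum norm or its induced norm, and $\operatorname{osc}_I\varphi=\sup_I\varphi-\inf_I\varphi$. We write $f\asymp g$ if $f/g$ lies between two positive constants for all sufficiently small $\tau>0$ and $\eta\ge0$. These constants may depend on the plant, its bounds and the accuracy, but not on $\tau$ or $\eta$.

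## 2. Preliminaries

This section describes the plant, the class of estimators, and the trajectories that determine the answer.

### 2.1 Delta operator systems and MRSE

Consider
$$\dot x=Ax+B(u+d),\qquad y=Cx, \tag{1}$$
with $x\in\mathbb R^n$, $u,d\in\mathbb R^m$ and $y\in\mathbb R^p$. The input is known and equals $u_k$ on $[k\tau,(k+1)\tau)$. The disturbance is measurable and unknown. The output is read at the multiples of $\Delta=\tau/N$. We write $\tilde y(t)$ for a reading and $\tilde y_k$ for the $N$ readings of period $k$.

**Assumption 1.** $(A,B)$ is controllable and $(A,C)$ is observable.

**Assumption 2.** For given $R>0$ and $d_0\ge0$,
$$\|x(t)\|\le R,\quad \|u_k\|\le1,\quad \|d(t)\|\le d_0,\quad \|\tilde y(t)-y(t)\|\le\eta. \tag{2}$$

**Assumption 3.** Either $m=1$ or $d_0=0$.

The plants of [5] have $m=1$. We do not require $d$ to be constant between samples. A *run* is a solution of (1) on some interval $[0,k\tau]$, together with readings, that satisfies (2) on that interval. Its initial state is unknown. For $m=1$, the relative degree $r$ is the least $i\ge1$ with $CA^{i-1}B\ne0$.

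With $A_{\delta h}=(e^{Ah}-I)/h$, the identity underlying [5, Theorem 1] is
$$h^{-i}\sum_{l=0}^{i}(-1)^{i-l}\binom il Ce^{Alh}=CA_{\delta h}^{\,i}=CA^i+O(h). \tag{3}$$

**Remark 1.** MRSE in [5] uses (3) with $h=\Delta$. For $p=1$ and $N=n$, the highest difference turns a sensor error $\eta$ into an error of up to $(2/\Delta)^{n-1}\eta$. A fixed accuracy then requires $(n-1)\log_2(1/\tau)-O(1)$ sensor bits.

### 2.2 Estimators with finite memory

**Definition 1.** An *estimator with $S$ states* is a recursion
$$q_{k+1}=f_k(q_k,u_k,\tilde y_k),\qquad \hat x_k=g_k(q_k),$$
where $q_0$ is fixed, $q_k$ belongs to a set of $S$ elements, and $f_k,g_k$ are arbitrary maps. It has *accuracy* $\varepsilon$ if, for some settling time $T$, every run of length $k\tau\ge T$ satisfies $\|\hat x_k-x(k\tau)\|\le\varepsilon$.

The least such $S$ is denoted by $S(\varepsilon,\eta,\tau)$. If $f_k,g_k$ must be independent of $k$, it is denoted by $S^\circ(\varepsilon,\eta,\tau)$.

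Thus $\log_2S$ counts the bits carried from one period to the next when a clock is available, and $\log_2S^\circ$ includes the clock. Computation within a period is unrestricted.

The next lemma restates the binary case of Wang's counting bound [12]. We include a short version of his argument.

**Lemma 1.** *Fix an estimator with $S$ states, a starting time and state, and two data sequences $a^+,a^-$ of length $L$. There are two sequences $w^+,w^-$ that lead to the same state, such that $w_k^\pm\in\{a_k^+,a_k^-\}$ for every $k$ and $w^\pm$ differs from $a^\pm$ in at most $2\sqrt{SL}$ places.*

**Proof.** Encode the choice of $a_k^+$ by 1 and that of $a_k^-$ by 0. Let $D$ be the largest difference in the number of ones between two words of length $L$ that lead to the same state. Let $\nu_k(q)$ be the least number of ones in a word of length $k$ that leads to $q$.

For an integer $z\ge0$, build a word by choosing 1 when $\nu_k(q_k)<z$ and 0 otherwise. By induction, $\nu_k(q_k)\le z$ throughout. The word therefore has at most $z+D$ ones, and hence at least $L-D-z$ zeros. Each zero is chosen at a time when $\nu_k$ takes the value $z$.

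Each $\nu_k$ takes at most $S$ values. Summing over $0\le z<Z$ gives
$$Z(L-D)-Z(Z-1)/2\le SL.$$
The choice $Z=\lceil\sqrt{SL}\rceil$ yields $L-D\le2\sqrt{SL}$. Two words attaining $D$ have the required property. ∎

### 2.3 Hidden trajectories and unstable zeros

For $0\le j\le n$, let
$$U_j=\{v\in\mathbb R^m:\ CA^iBv=0\ \text{ for }0\le i<j\}.$$
Then $U_0=\mathbb R^m$, and $U_n=\ker B$ by observability.

**Definition 2.** A *hidden trajectory of order $j$* is a solution of $\dot x=Ax+B(v+d)$ on $(-\infty,0]$, with $v,d$ measurable, such that
$$Cx\equiv0,\qquad \|x\|\le R,\qquad v\in U_j,\qquad \|v\|\le1,\qquad \|d\|\le d_0.$$
The *threshold* $\varepsilon_j$ is the supremum of $\|x(0)\|$ over these trajectories.

Clearly $\varepsilon_0\ge\varepsilon_1\ge\dots\ge\varepsilon_n$.

Call $s$ an *unstable zero with direction* $v\in\mathbb C^m$ if $\operatorname{Re}s\ge0$ and some $\xi\ne0$ satisfies $(sI-A)\xi=Bv$ and $C\xi=0$. The plant is *minimum phase* if it has no unstable zero; this is strong detectability in the sense of [6]. Let $\rho$ be the least $j$ such that no unstable zero has a direction in the complex span of $U_j$. Then $\rho\le n$, and $\rho=0$ exactly for minimum phase plants. Otherwise $\rho$ is the largest relative degree of the plant along a direction of an unstable zero.

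**Proposition 1.**

1. *$\varepsilon_0=0$ if and only if the plant is minimum phase.*
2. *If $d_0=0$, then $\varepsilon_j>0$ if and only if $j<\rho$.*
3. *Let $m=1$, and let $\kappa$ be the supremum of $\|x(0)\|$ over solutions of $\dot x=Ax+Bw$ on $(-\infty,0]$ with $Cx\equiv0$ and $|w|\le1$. Then $\kappa<\infty$. If $R\ge(1+d_0)\kappa$, then $\varepsilon_j=(1+d_0)\kappa$ for $j<r$ and $\varepsilon_j=d_0\kappa$ for $j\ge r$.*

**Proof.** An unstable zero with direction in the complex span of $U_j$ gives the hidden trajectory $\operatorname{Re}(\alpha\xi e^{st})$. It is nonzero at $t=0$ for a suitable small $\alpha\in\mathbb C$.

Conversely, let $x$ be a nonzero hidden trajectory whose total input $w=v+d$ lies in $U_j$. This holds when $j=0$ or $d_0=0$. The span $V$ of its values satisfies $V\subset\ker C$ and $AV\subset V+BU_j$. Hence some linear $F:V\to U_j$ makes $V$ invariant under $A_F=A+BF$, and $B(w-Fx)\in V$ almost everywhere.

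If $0\ne Bv\in V$ for some $v\in U_j$, then $\xi=(sI-A_F)^{-1}Bv$ shows that every large $s>0$ is a zero with direction $v+F\xi$. Otherwise $\dot x=A_Fx$. Boundedness on $(-\infty,0]$ then gives an eigenvalue of $A_F$ with nonnegative real part. It is an unstable zero with direction $F\xi$, where $\xi$ is its eigenvector. This proves parts 1 and 2.

For part 3, observability expresses $x(t)$ as a bounded linear function of $y$ and $w$ on $[t-1,t]$, so $\kappa<\infty$. Time invariance gives $\|x(t)\|\le\kappa\sup|w|$, so the state bound is inactive. Finally, $U_j=\mathbb R$ for $j<r$ and $U_j=\{0\}$ for $j\ge r$. ∎

## 3. Finite-memory MRSE with a clock

We first design the estimator and then show that its memory has the least possible order.

### 3.1 Design of the estimator

Fix $0\le j\le n$. If $m=1$, replace $j$ by $0$ when $j<r$ and by $r$ when $j\ge r$. This does not change $\varepsilon_j$. Choose a small $\gamma\in(0,1)$ and set
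$$L=\max\{1,\lceil(\eta/\gamma)^{1/j}/\tau\rceil\},\qquad h=L\tau,$$
with $L=1$ if $j=0$. We take $\eta,\tau$ so small that $\eta,h\le\gamma$. Then $\eta/h^i\le\gamma$ for $0\le i\le j$.

For a row $c$ of $C$, an order $i\le j$ and a multiple $t_0$ of $\tau$, define
$$\zeta=h^{-i}\sum_{l=0}^i(-1)^{i-l}\binom il\Big[\tilde y_c(t_0+lh)-\int_{t_0}^{t_0+lh}ce^{A(t_0+lh-s)}Bu(s)\,ds\Big], \tag{4}$$
where $\tilde y_c$ is the corresponding component of the reading. Put $D_{c,i}=d_0|cA^{r-1}B|$ if $m=1$ and $i=r$, and $D_{c,i}=0$ otherwise.

**Lemma 2.** *On every run, $|\zeta-cA^ix(t_0)|\le D_{c,i}+K\gamma$, where $K$ depends only on the plant, $R$ and $d_0$.*

**Proof.** By (3), the free response contributes $cA^ix(t_0)+O(h)$. The sensor error contributes at most $2^i\gamma$.

The disturbance contributes only if $m=1$ and $1\le i\le r$. In that case its response is $cA^{r-1}B$ times the $r$-fold integral of $d$, up to $O(h^{r+1})$. For $i<r$ this contributes $O(h)$. For $i=r$, the $r$-th difference quotient of the integral is an average of $d$, so the contribution is at most $D_{c,r}+O(h)$. ∎

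In particular, $|\zeta|\le K_0$ for a constant $K_0$ independent of $\gamma,\eta,\tau$. The individual terms of (4) can be very large, but only their sum is needed. We therefore add them with wrap-around, as in Hogenauer's decimation filters [14].

*Accumulator.* The number $\zeta$ is a sum of at most $\ell=jL+1$ terms, each determined by $(k,u_k,\tilde y_k)$ for one period $k$. Round each term to an integer multiple of $\gamma/\ell$, and add these integers modulo
$$P=\lfloor2(K_0+1)\ell/\gamma\rfloor+1.$$
The rounded sum is within $\gamma$ of $\zeta$. Its magnitude is at most $K_0+1$, so the residue determines it.

*Table.* Divide time into frames of $\lfloor\gamma/\tau\rfloor$ periods. In each frame, compute (4) for all $p(j+1)$ pairs $(c,i)$ in turn, reusing the accumulator. These computations fit into a frame when $\eta$ and $\tau$ are small. Round the results to multiples of $\gamma$. Keep those of the current frame and of the last $\lceil2/\gamma^2\rceil$ complete frames.

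*Output.* Once the table is full, consider all runs that end with the present table at the present position in a frame. Output the centre of the smallest box containing their final states.

All these maps are periodic in $k$. The size of the table is independent of $\eta$ and $\tau$.

**Theorem 1.** *Let Assumptions 1–3 hold and let $\varepsilon>\varepsilon_j$. There is a $\gamma$ for which this estimator has accuracy $\varepsilon$ for all sufficiently small $\eta,\tau$, with a settling time independent of both. It has $O(1)$ states if $j=0$, and $O(\max\{1,\eta^{1/j}/\tau\})$ states if $j\ge1$.*

See Appendix A for the proof.

### 3.2 A lower bound for all estimators

By Lemma 1, a small machine confuses any two input sequences once a few entries have been changed. The changes perturb the plant, and the sensor could eventually reveal them. The next lemma cancels their effect exactly before that happens.

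**Lemma 3.** *There is a constant $K_1$, depending only on $A$, with the following property. Let $0<h\le1$, let $U\subset\mathbb R^m$ be a subspace, and let $e:[0,h]\to U$ be bounded and measurable with $\|\int_0^te\|\le\theta h$ for all $t$. Then some $c:[h,2h]\to U$ satisfies $\|c\|\le K_1\theta$ and*
$$\int_0^h\exp(-As)Be(s)\,ds+\int_h^{2h}\exp(-As)Bc(s)\,ds=0. \tag{5}$$

**Proof.** Let $\chi$ be the characteristic polynomial of $A$. The entries of $\exp(-As)$ lie in the $n$-dimensional space of real solutions of $\chi(-d/ds)f=0$. Take a basis $f_1,\dots,f_n$ of this space that is orthonormal in $L^2[h,2h]$, and put
$$c(s)=-\sum_{i=1}^nf_i(s)\int_0^hf_i(t)e(t)\,dt.$$
Then $c$ takes values in $U$ and satisfies (5).

After time is rescaled by $h$, the differential equation can be written in monic form with coefficients continuous in $h\in[0,1]$. By compactness, the $L^2[1,2]$ and $C^1[0,2]$ norms of its solutions are equivalent uniformly in $h$. Thus $f_i=O(h^{-1/2})$ and $f_i'=O(h^{-3/2})$ on $[0,2h]$. Integration by parts gives $\int_0^hf_ie=O(\theta h^{1/2})$, so $c=O(\theta)$. ∎

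**Theorem 2.** *Let Assumptions 1 and 2 hold, let $1\le j\le n$, and let $0<\varepsilon<\varepsilon_{j-1}$. There is a $c_0>0$, independent of $N$, such that*
$$S(\varepsilon,\eta,\tau)\ge c_0\max\{1,\eta^{1/j}/\tau\}$$
*for all $\tau>0$ and $0\le\eta\le1$.*

See Appendix B for the proof. It uses only zero readings. The bound therefore also holds when the sensor is an exact rounding quantizer of step $2\eta$.

### 3.3 The word-length law

**Theorem 3.** *Let Assumptions 1–3 hold and fix $\varepsilon>0$. Then*
$$S(\varepsilon,\eta,\tau)\asymp\begin{cases}1,&\varepsilon>\varepsilon_0,\\[2pt] \max\{1,\eta^{1/j}/\tau\},&\varepsilon_j<\varepsilon<\varepsilon_{j-1},\quad 1\le j\le n.\end{cases}$$
*If $\varepsilon<\varepsilon_n$, no estimator has accuracy $\varepsilon$, whatever its memory.*

**Proof.** The two orders follow from Theorems 1 and 2. If $\varepsilon<\varepsilon_n$, take a hidden trajectory $x$ of order $n$ with $\|x(0)\|>\varepsilon$. Since $U_n=\ker B$, both $x$ and $-x$ occur with zero input and zero readings. They give arbitrarily long runs with the same data and with final states more than $2\varepsilon$ apart. ∎

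**Remark 2.** Proposition 1 makes the law explicit.

* For a minimum phase plant, neither the sensor word nor the memory has to grow with the sampling rate.
* For any other plant and $\varepsilon<\varepsilon_0$, at least one of them must grow, by Theorem 2.
* If $d_0=0$ and $\rho\ge1$, every sufficiently fine accuracy costs the order $\max\{1,\eta^{1/\rho}/\tau\}$. Thus $\rho$ sensor bits replace one memory bit.
* If $m=1$ and $R\ge(1+d_0)\kappa$, the order is $\max\{1,\eta^{1/r}/\tau\}$ throughout $d_0\kappa<\varepsilon<(1+d_0)\kappa$.

The multi-rate factor $N$ affects none of these orders.

**Remark 3.** Event-triggered actuation saves estimator memory. Let $m=1$, and suppose input changes are at least $\theta$ apart, where $\theta$ is small and a multiple of $\tau$. Then Theorem 3 holds with $\theta$ in place of $\tau$.

For the lower bound, restrict to inputs held with period $\theta$. For the upper bound, the input weights in (4) have bounded total magnitude, so $u$ may be rounded to multiples of $\gamma$ and its previous value stored. Summation by parts then leaves $O(1+h/\theta)$ nonzero terms for the accumulator.

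## 4. Event-triggered estimation without a clock

A frame counter has $O(1/\tau)$ states. This section shows when that cost is necessary and when the motion of the output can replace it. Throughout, $m=p=1$ and $n\ge2$.

### 4.1 Design of the event-triggered estimator

Suppose the plant has no zeros, so $r=n$. Then $Y=(y,\dot y,\dots,y^{(n-1)})$ is an invertible linear function of $x$. There is an $M\ge1$ such that $|y^{(i)}|\le M$ for $0\le i\le n$ on every run.

Choose a small $\lambda>0$ and set
$$L=\max\{1,\lceil\eta/(\lambda^2\tau)\rceil\},\qquad h=L\tau.$$
We take $\eta,\tau$ so small that $h\le\lambda^2$. A counter modulo $L$ produces a tick every $h$ time units.

At each tick, round $\tilde y/(\lambda^2h)$ to an integer and store its residue modulo a fixed integer greater than $2(M/\lambda^2+3)$. Successive integers differ by at most $M/\lambda^2+3$, so their residues determine the difference. Multiplying the difference by $\lambda^2$ gives a velocity estimate $\hat v$. Rounding the reading to a multiple of $\lambda^2$ gives a level $\hat y$. Thus
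$$\hat y=y+O(\lambda^2),\qquad \hat v=\dot y+O(\lambda^2). \tag{6}$$

### 4.2 Event-triggering rule

We use level-crossing sampling [15]. The first available pair $(\hat y,\hat v)$ is entered in a list. Further pairs are entered at the ticks
$$t_{i+1}=\min\{t>t_i:\ |\hat y(t)-\hat y(t_i)|\ge\lambda\}. \tag{7}$$
Only the last $\lceil2M/\lambda\rceil+1$ entries are kept, and their times are not stored. The estimate is the final state of one chosen run of length at least 2 that produces the present list. This estimator is time-invariant and has $O(L)$ states.

**Theorem 4.** *Let Assumptions 1 and 2 hold with $m=p=1$, $n\ge2$ and $d_0>0$, and let the plant be minimum phase. For every sufficiently small fixed $\varepsilon>0$,*
$$S^\circ(\varepsilon,\eta,\tau)\asymp\begin{cases}\max\{1,\eta/\tau\},&\text{if the plant has no zeros},\\ 1/\tau,&\text{if it has a zero}.\end{cases}$$
*In the first case the estimator above attains this order.*

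See Appendix C for the proof.

**Remark 4.** Without zeros, $\log_2(1/\tau)+O(1)$ sensor bits and a bounded total memory suffice at every plant order. The estimator of Remark 1 needs asymptotically $n-1$ times as many sensor bits. With a stable zero, even an exact sensor does not remove the cost of the clock.

## 5. Examples

The following calculations apply the theorems to the plants of [5].

### 5.1 Example 1

The ball and beam model has transfer function $7/s^4$. At the period $\Delta=2.5\times10^{-5}$ used in [5], the third difference amplifies sensor errors by up to $5.12\times10^{14}$. The plant has no zeros, so $S\asymp1$ at every accuracy. For $d_0>0$ and fine accuracy, $S^\circ\asymp\max\{1,\eta/\tau\}$. The sampled model is non-minimum phase, as noted in [5], but sampling zeros play no part in these laws.

### 5.2 Example 2

Consider
$$A=\begin{bmatrix}-2&1&0\\-2&0&1\\-1&0&0\end{bmatrix},\qquad B=\begin{bmatrix}0\\5\\b\end{bmatrix},\qquad C=\begin{bmatrix}1&0&0\end{bmatrix},$$
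with $d_0=0.05$ and $R\ge10$. Here $r=2$. The value $b=4$ used in [5] gives a zero at $-0.8$. Hence $S\asymp1$, and $S^\circ\asymp1/\tau$ at fine accuracy.

For $b=-4$, the condition $y\equiv0$ gives $x_1=x_2=0$, $u+d=-x_3/5$ and $\dot x_3=0.8x_3$. Thus $\kappa=5$. An accuracy below $0.25$ is impossible, and one above $5.25$ needs bounded memory. Every accuracy in between costs the order $\max\{1,\sqrt\eta/\tau\}$.

Now keep $b=-4$, set $d_0=0$, and append the independent channel
$$\dot x_4=-x_4+x_5+10u_2,\qquad \dot x_5=-x_4-10u_2,\qquad y_2=x_4.$$
Then $(\varepsilon_0,\varepsilon_1,\varepsilon_2)=(10,5,0)$. As $\varepsilon$ falls through 10 and then 5, the order of $S$ changes from $1$ to $\max\{1,\eta/\tau\}$ and then to $\max\{1,\sqrt\eta/\tau\}$.

## 6. Conclusion

For the plants considered, the memory needed for state estimation at fast sampling has been determined to within a bounded number of bits. Unstable zeros force the estimator to accumulate the input, and the relative degree along those zeros sets the exchange rate between sensor bits and memory bits. In the setting of Theorem 4, stable zeros force it to keep time.

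The results concern deterministic worst-case estimation at fixed accuracy. The constants in Theorem 1 come from compactness and are not optimized. We have not determined the exact order at the thresholds themselves, for several inputs with a disturbance, or without a clock outside the setting of Theorem 4.

## Appendix A. Proof of Theorem 1

For fixed $\gamma$ the estimator has $O(P)=O(L)$ states. Its table is full after a time bounded in terms of $\gamma$ alone. It remains to prove the accuracy.

Take two runs that end with the same full table at the same position in a frame. Shift both final times to 0, and let $e$ be half the difference of their states. The stored frames, together with the current one, cover $[-1/\gamma,0]$. On this interval,
$$\dot e=Ae+B(v+d),\qquad \|e\|\le R,\quad \|v\|\le1,\quad \|d\|\le d_0.$$
In particular, $e$ has a Lipschitz constant independent of $\gamma,\eta,\tau$.

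For each pair $(c,i)$, every time in this interval is within $2\gamma$ of the start of a stored computation (4). Lemma 2 and the equality of the tables give
$$|cA^ie(t)|\le D_{c,i}+K'\gamma,\qquad 0\le i\le j,\quad -1/\gamma\le t\le0, \tag{8}$$
with $K'$ independent of $\gamma,\eta,\tau$.

We claim that, for small $\gamma$, all functions with these properties satisfy $\|e(0)\|\le\varepsilon$. Otherwise take counterexamples with $\gamma\to0$. By the Arzelà–Ascoli theorem and weak-* compactness of the inputs, a subsequence converges locally uniformly to a solution on $(-\infty,0]$ with the same bounds. The limit has $\|e(0)\|\ge\varepsilon$ and satisfies (8) without the term $K'\gamma$. In particular, $Ce\equiv0$. There are three cases.

(i) If $j=0$, the limit is a hidden trajectory of order 0.

(ii) If $d_0=0$, then $CA^ie\equiv0$ for all $i\le j$. Differentiation gives $CA^iBv=0$ almost everywhere for $i<j$. The limit is hidden of order $j$.

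(iii) If $m=1$ and $j=r$, differentiating $Ce\equiv0$ repeatedly gives
$$CA^re=-CA^{r-1}B(v+d).$$
Apply the limit of (8) to a row with $cA^{r-1}B\ne0$. This yields $|v+d|\le d_0$. Taking $v+d$ as the disturbance shows that the limit is hidden of order $r$.

Each case gives $\varepsilon\le\varepsilon_j$, a contradiction. Hence the final states consistent with a table have diameter at most $2\varepsilon$ in the maximum norm. The centre of their bounding box is within $\varepsilon$ of each of them. ∎

## Appendix B. Proof of Theorem 2

Take a hidden trajectory of order $j-1$ with $\|x(0)\|>\varepsilon$, and scale it by $1-\sigma$ for a small $\sigma>0$. This gives a hidden trajectory $(x^*,v^*,d^*)$ with
$$\|v^*\|\le1-\sigma,\qquad \|x^*\|\le(1-\sigma)R,\qquad \|x^*(0)\|>\varepsilon+\sigma.$$

Let $L=\lfloor\eta^{1/j}/\tau\rfloor$ and $h=L\tau\le1$. Suppose an estimator of accuracy $\varepsilon$ has $S\le\gamma^2L$ states. The constant $\gamma\in(0,1)$ will depend only on the plant, $R$ and $\sigma$. Since $S\ge1$, we have $\tau\le\gamma^2h$.

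Choose a multiple $T$ of $h$ beyond the settling time, and shift the hidden trajectory so that it ends at $T$. We construct two runs $x^\pm$ on $[0,T]$. They start on $\pm x^*$, have disturbances $\pm d^*$, and have all readings zero.

*Inputs.* Divide $[0,T]$ into windows of length $h$. Assume inductively that both runs have the same memory state at the start of window $i$. Assume also that corrections $c_{i-1}^\pm$ are given on this window, with values in $U_{j-1}$ and norm at most $\sigma$. On the first window the corrections are zero.

The desired inputs
$$a^\pm=\pm v^*+c_{i-1}^\pm$$
lie in the unit ball of $U_{j-1}$. So do their averages over each sampling period. Apply Lemma 1 to these two sequences of averages, with zero readings. It gives admissible inputs $u^\pm$ that lead to the same memory state. Each differs from its own sequence of averages in at most $2\gamma L$ periods.

The errors $e_i^\pm=u^\pm-a^\pm$ take values in $U_{j-1}$. Their integrals from the start of the window have norm at most
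$$4\gamma h+2\tau\le6\gamma h.$$
Lemma 3 supplies corrections $c_i^\pm$ on the next window, of norm at most $6K_1\gamma$. If $6K_1\gamma\le\sigma$, the induction continues.

*States and outputs.* Extend each $e_i^\pm$ and $c_i^\pm$ by zero outside its window. On $[0,T]$,
$$u^\pm=\pm v^*+\sum_i(e_i^\pm+c_i^\pm).$$
By (5), the state response to one summand vanishes outside two consecutive windows. At most two such responses are present at any time.

Measure time from the start of a summand, and let $Q$ be its integral. Then $Q$ takes values in $U_{j-1}$ and $Q=O(\gamma h)$. Integration by parts writes the response as
$$BQ(t)+\int_0^tAe^{A(t-s)}BQ(s)\,ds,\qquad 0\le t\le2h.$$
This is $O(\gamma h)$, which also bounds its output when $j=1$. When $j\ge2$, we have $CBQ=0$, and the restriction of $CAe^{At}B$ to $U_{j-1}$ is $O(t^{j-2})$. The output is then $O(\gamma h^j)$. Since $Cx^*\equiv0$, it follows that
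$$\|x^\pm\mp x^*\|\le K_2\gamma h,\qquad \|Cx^\pm\|\le K_2\gamma h^j\quad\text{on }[0,T],$$
where $K_2$ depends only on the plant. In particular, it does not depend on $T$.

Choose $\gamma$ so that also $K_2\gamma\le\sigma\min\{1,R\}$. Then $\|x^\pm\|\le R$ and $\|Cx^\pm\|<\eta$, so both runs satisfy (2). They end in the same memory state, but
$$\|x^+(T)-x^-(T)\|>2(\varepsilon+\sigma)-2\sigma=2\varepsilon.$$
This contradicts the accuracy. Hence $S>\gamma^2\lfloor\eta^{1/j}/\tau\rfloor$. Together with $S\ge1$, this proves the theorem with $c_0=\gamma^2/2$. ∎

## Appendix C. Proof of Theorem 4

**(i) No zeros: upper bound.** Fix $\beta\in(0,1]$. It suffices to show that, for small $\lambda$, two runs of length at least 2 with the same final list have final values of $Y$ within $2\beta$. Write $|Y|_*=\max_{1\le i<n}|y^{(i)}|$.

Suppose $|\varphi^{(n)}|\le2M$ on an interval $I$ of length $\ell\le1$. Taylor's formula and the equivalence of norms on polynomials give
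$$\max_{1\le i<n}\sup_I|\varphi^{(i)}|\le K\big(\ell^{1-n}\operatorname{osc}_I\varphi+\ell\big), \tag{9}$$
where $K\ge M$ depends only on $n$ and $M$. Set $\ell_1=\beta/(4K)$, choose $\omega>0$ with $5KM\omega<\beta\ell_1^{n-1}/4$, and put
$$\mu=\frac{\beta\omega^{n-2}}{4K},\qquad \ell_0=\min\{\omega,\mu/M\}.$$
Then $K\omega\le\beta/20$ and $2M\omega\le\beta/10$. Constants below may depend on these quantities, but not on $\lambda$.

By (6) and (7), the list has two properties for small $\lambda$.

(a) From an entry until the next entry, or until the end of the run, $y$ stays within $\lambda+O(\lambda^2)$ of the entered level. Entries are at least $\lambda/(2M)$ apart in time, so the list contains all entries of the last time unit.

(b) If an entry has $|\hat v|\ge\mu/2$, the time to the next entry is $\lambda/|\hat v|+O(\lambda^2)$. Indeed, $y(t+s)-\hat y=\hat vs+O(\lambda^2)$ for $0\le s\le4\lambda/\mu$.

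If both runs end with $|Y|_*\le\beta$, the claim follows from (a). Otherwise suppose run 1 ends with $|Y_1|_*>\beta$. Applying (9) to its last $\omega$ time units gives a point where $|\dot y_1|\ge2\mu$. Hence $|\dot y_1|\ge\mu$ on an interval $I$ of length $\ell_0$ within the last $2\omega$ time units.

By (a), the entries made during $I$ span it up to $O(\lambda)$ at either end. There are $O(1/\lambda)$ of them, and each has $|\hat v|\ge\mu/2$. Run 2 made the same consecutive entries. Let $t_1,t_2$ be the times of the first of them in the two runs. By (b), corresponding time gaps differ by $O(\lambda^2)$, so the accumulated difference is $O(\lambda)$. Therefore
$$y_1(t_1+s)-y_2(t_2+s)=O(\lambda),\qquad 0\le s\le\ell_0/2.$$
Apply (9) to this difference with $\ell=\lambda^{1/n}$. For small $\lambda$ it gives $\|Y_1(t_1)-Y_2(t_2)\|\le\beta/10$. Also, $Y_1(t_1)$ is within $2M\omega\le\beta/10$ of the final value of $Y_1$. Hence $|Y_2(t_2)|_*\ge\beta/2$.

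All later entries of run 2 are also entries of run 1. By (a), the oscillation of $y_2$ after $t_2$ is at most $2M\omega+3\lambda\le5M\omega$. If run 2 lasted for a time $\ell_1$ after $t_2$, then (9) would give
$$\beta/2\le5KM\omega\,\ell_1^{1-n}+K\ell_1<\beta/2.$$
It therefore ends sooner, with $Y_2$ within $M\ell_1\le\beta/4$ of $Y_2(t_2)$. The two final values differ by less than $\beta$, which proves the claim.

**(ii) No zeros: lower bound.** Since $r=n$ and $d_0>0$, every smooth function whose derivatives of orders $0,\dots,n$ are small enough is the output of a run with $u=0$. Fix such a function $\varphi$ on $(-\infty,1]$, with $\varphi=0$ on $(-\infty,0]$, $0\le\varphi'\le1$, and $\varphi'=a>0$ on $[1/2,1]$.

Suppose a time-invariant estimator has $S$ states with $S\tau\le\eta\le1/4$. Let $T$ be a multiple of $\tau$ beyond its settling time, and consider
$$y_1(t)=\varphi(t-T),\qquad y_2(t)=\varphi\big((t-T)/2\big).$$
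Both runs have zero readings before $T$. After $T$, run 1 is divided into blocks of $S$ periods. Block $i\ge1$ has the constant reading $\varphi((i-1)S\tau)$.

After $S$ steps with constant data, the memory state lies on a cycle of length at most $S$. A block can therefore be lengthened by whole cycles without changing its final memory state. For run 2, lengthen the blocks successively so that block $i$ ends between $(2i-1)S$ and $2iS$ periods after $T$. In both runs the reading error is at most $S\tau\le\eta$.

Stop after a block $i$ with $iS\tau\in[3/4,1]$. The memory states agree, while $\dot y_1=a$ and $\dot y_2=a/2$. Since $\dot y=CAx$, accuracy $\varepsilon<a/(4\|CA\|)$ is impossible. For such $\varepsilon$ we conclude that $S^\circ>\eta/\tau$.

**(iii) At least one zero.** By Proposition 1, $\varepsilon_0=0$. The estimator of Theorem 1 with $j=0$ has boundedly many states, and its maps have period $O(1/\tau)$. Storing the phase gives $S^\circ=O(1/\tau)$.

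For the lower bound, take a nonzero solution $x_z(t)$, $t\ge0$, of the zero dynamics. It has zero output and tends to zero. By controllability, $x_z(0)$ can be reached from rest in one time unit. After scaling down, the disturbance alone can perform this transfer and then follow $x_z$, within the bounds (2).

Set $u=0$, use exact readings, and start the transfer after the settling time. Once the transfer is complete the data are constant. After a further time $t\le(S+1)\tau$, the memory state is on a cycle. The estimate at that moment recurs at arbitrarily late times, when the true state is arbitrarily small. Hence $\|x_z(t)\|\le2\varepsilon$.

If $\varepsilon<\|x_z(0)\|/4$, this forces $t$ to exceed a positive constant. Thus $S^\circ$ is at least a constant multiple of $1/\tau$. ∎
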